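# Causal Inference on Networks with an Unknown Exposure Mapping: Sharp Bounds and Point Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects on networks are usually defined through an exposure mapping, and analysts rarely know the right one. Schröder et al. (2026) proposed bounds based on the ratio of the true to the assumed exposure propensity. We show that these bounds can exclude the truth. We replace them by the exact identified set, for every class of candidate mappings and for all direct, spillover and overall effects. Our main result is that, under their assumptions, this set is *a single point* once the neighbors' treatments are used, provided that any *two* candidates assign the target exposure to a common treatment configuration. We verify this condition for thresholds, for higher-order spillovers, and for weighted means on the exposure grid with relative weight errors below 50%. That constant cannot be increased. Finally, we give a doubly robust estimator that never has to find the true mapping. Its finite-sample error bound allows network dependence and, for known designs, is optimal up to a constant in the worst case.

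## 1 Introduction

In a network, one person's outcome can depend on the treatments of many others. An *exposure mapping* says which summary of those treatments matters (Aronow & Samii, 2017). A wrong mapping puts people in the wrong exposure groups and biases the estimated effects.

**Example:** *An insurer invites randomly chosen farmers to an information session. A farmer may buy a policy after attending (direct effect) or after enough friends attend (spillover effect). The analyst sees who attended, but does not know how many friends are enough, which friends count most, or whether friends of friends matter.*

Schröder et al. (2026) address this problem by bounding the ratio between the probabilities of an exposure under the true and the assumed mapping. Their main theorem (Theorem 4.2) states closed-form sharp bounds on conditional potential outcomes. They apply it to weighted means, thresholds and higher-order spillovers.

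The ratio compares the *sizes* of two exposure groups. Identification depends on how the groups *intersect*, and these intersections can be computed for any two candidate mappings. This observation leads to three contributions.

① **Sharp bounds.** We give a counterexample to the earlier theorem and derive the exact identified set (Theorem 4.2). Our result also allows each node its own unobserved mapping. The earlier formula reappears in the special case where the true exposure is recorded.

② **Point identification.** We characterize when the identified set is a point and give a min–max formula for that point (Theorem 4.4). The formula applies in all three canonical settings (Theorem 4.5).

③ **Estimation.** We obtain a uniform root-$N$ error bound under network dependence and a matching lower bound (Theorems 4.8 and 4.9).

## 2 Related work

**Misspecified mappings:** Sävje (2024) and Park & Yang (2026) interpret estimands defined by a wrong mapping. Leung (2022) lets interference decay with distance. Park (2026) and Huber et al. (2026) estimate or test the mapping, while Gao et al. (2026) show that uniformly consistent specification tests do not exist. We target effects of the true exposure, and our error bound does not require the mapping to be identifiable.

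The closest estimator is that of Weinstein & Nevo (2023). It keeps the units whose exposure is the same under *all* candidate networks, and it is unbiased if one candidate is correct. For a rich class such units can be exponentially rare or absent. We need agreement only within *pairs* of candidates.

**Partial identification:** The formula of Schröder et al. (2026) comes from sensitivity analysis for hidden confounding (Dorn & Guo, 2023; Frauen et al., 2023). We treat a wrong mapping as misclassification instead, following Horowitz & Manski (1995) and Molinari (2008). Optimizing over latent types goes back to Balke & Pearl (1997).

**Research gap:** To our knowledge, earlier work gives neither the exact identified set for these settings nor identification from pairwise agreement. Comparing candidates in pairs is a classical device in estimator selection (Yatracos, 1985; Goldenshluger & Lepski, 2011), and we adapt it to identification.

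## 3 Setup

**Notation:** We write $u_+=\max\{u,0\}$. For measures, $\nu_+$ is the positive part, $|\nu|$ is the total mass, and inequalities hold setwise. For probability measures, $\mathrm{TV}(F,P)=|(P-F)_+|$.

### 3.1 Network setting

The network is known and has $N$ nodes. Each node has covariates $X$, a binary treatment $T$ and an outcome $Y$. The *configuration* $A\in\{0,1\}^d$ lists the treatments of the $d$ other nodes that could affect it, starting with its $n$ neighbors. We include $n$ and $d$ in $X$, and write $N_T$ for the number of treated neighbors.

Given $X$, the variables $T,A_1,\dots,A_d$ are independent, with success probabilities in $(0,1)$. Since the network and all treatments are observed, so is $A$.

### 3.2 Exposure mappings

Let $\mathcal G$ be a class of *candidate* mappings from $\{0,1\}^d$ onto a finite set $\mathcal Z$. Requiring them to be onto is the positivity assumption. The class contains the analyst's working mapping $g$. Put $Z=g(A)$ and $\pi^h(z\mid x)=P(h(A)=z\mid x)$. Schröder et al. (2026) restrict candidates by

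$$b^-(z,x)\le \frac{\pi^h(z\mid x)}{\pi^g(z\mid x)}\le b^+(z,x).\tag{1}$$

If $g=N_T/n$ and $b^+<\infty$, then (1) forces the true exposure onto the grid $\{0,1/n,\dots,1\}$. We therefore write $[u]$ for the nearest grid point, with ties rounded up. Remark 4.6 treats unrounded means. The three canonical settings are as follows.

① **Weighted mean:** $h_w(a)=[w\cdot a]$, where $w$ is a probability vector with $|w_j-1/n|\le\varepsilon$ for all $j$.

② **Thresholding:** $h_{c'}(a)=\mathbf 1\{N_T\ge nc'\}$ with $|c'-c|\le\varepsilon$, and $g=h_c$.

③ **Higher-order spillovers:** The treated share is computed over the neighbors and an unknown set $U\subseteq\{n+1,\dots,d\}$. It is then rounded or thresholded.

### 3.3 Causal inference on networks

**Assumption 3.1 (Consistency, interference, unconfoundedness).** There are a $\mathcal G$-valued variable $G$ and integrable potential outcomes $Y(t,z)$ such that $Y=Y(T,G(A))$. For every $(t,z)$, the pair $(G,Y(t,z))$ is independent of $(T,A)$ given $X$.

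We call this the **latent model**. The mapping may vary across nodes and be correlated with their potential outcomes. In the **shared model**, $G$ equals an unknown mapping $g^*$ that is nonrandom given $X$. With $g^*$ free of $X$, this is the model of Assumptions 3.4–3.7 in Schröder et al. (2026).

The conditional average potential outcome (CAPO) is $\mu(t,z,x)=\mathbb E[Y(t,z)\mid X=x]$. Conditional direct, spillover and overall effects are differences of two CAPOs. We cover all of them by writing $v=(t,z)$ and

$$\theta_c(x)=\sum_v c_v\,\mu(v,x).$$

The average potential outcome is $\psi(t,z)=N^{-1}\sum_i\mathbb E\,\mu(t,z,X_i)$.

### 3.4 Objective: the exact identified set

Besides $(X,Y)$, the analyst uses a finite-valued *record* $O=\omega(T,A,G)$, where $\omega$ is known. Schröder et al. (2026) use $O=(T,Z)$. The full record $O=(T,A)$ needs no additional data collection. We also consider $O=(T,G(A))$ as an infeasible benchmark.

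**Definition 3.2.** The *identified set* of $\theta_c(x)$ consists of its values over all models that reproduce the laws of $(T,A)$ and of $(O,Y)$ given $X=x$. Its extremes are the *sharp bounds*.

## 4 Our identification framework

We first derive the identified set, then construct an estimator, and then analyze it. Proofs are in Supplement A.

### 4.1 Derivation of the bounds

The bounds of Schröder et al. (2026) are

$$\mu_{\rm S}^\pm=Q^\pm+\frac{\mathbb E[(Y-Q^\pm)_+\mid t,z,x]}{b^\mp}-\frac{\mathbb E[(Q^\pm-Y)_+\mid t,z,x]}{b^\pm}.\tag{2}$$

The conditioning is on $(T,Z,X)$, and $Q^\pm$ is the conditional quantile of $Y$ at level $\alpha^\pm=(1-b^\mp)b^\pm/(b^\pm-b^\mp)$.

**Proposition 4.1.** *In setting ②, there is a shared model satisfying (1) in which $\mu(t,1,x)=1$, while (2) gives the interval $[1/7,4/7]$.*

**Intuition:** Formula (2) gives every outcome in the group $Z=z$ a weight of at least $1/b^+$. Some members of that group received a different exposure, and their correct weight is zero.

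To account for this, fix $x$ and define

$$\Pi_h(o,v)=P\big(\omega(T,A,h)=o,\ (T,h(A))=v\mid x\big),\qquad r_o(y)=P(O=o\mid Y=y,x).$$

The table $\Pi_h$ depends only on the treatment design. The ways of attributing an outcome value $y$ to mappings and true exposures form the polytope

$$\mathcal F(y)=\Big\{(f_{hv})\ge0:\ \sum_{h,v}\Pi_h(o,v)f_{hv}=r_o(y)\ \text{ for all }o\Big\}.$$

Let $\mathcal Q=\{(q_{hv}):\sum_vq_{hv}=0\text{ for all }h\}$.

**Theorem 4.2 (Sharp bounds).** *Suppose the data come from the latent model. For every class $\mathcal G$, record $O$ and vector $c$, the identified set of $\theta_c(x)$ is $[-\theta^+_{-c}(x),\theta^+_c(x)]$, where*

$$\theta_c^+(x)=\inf_{q\in\mathcal Q}\ \mathbb E\Big[\max_{f\in\mathcal F(Y)}\sum_{h,v}(c_vY-q_{hv})f_{hv}\ \Big|\ X=x\Big].\tag{3}$$

*In the shared model, the identified set is the union of these intervals over the one-element classes $\{h\}\subseteq\mathcal G$ that can reproduce the data.*

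Taking $O=(T,Z)$ and letting $\mathcal G$ contain all mappings that satisfy (1) solves the problem posed by Schröder et al. (2026). Because $c$ is arbitrary, the result is also sharp for treatment effects.

Two cases have closed forms. For measures $\underline F\le\overline F$ with $|\underline F|\le1\le|\overline F|$, put

$$\Gamma^+(\underline F,\overline F)=\inf_{q\in\mathbb R}\Big\{q+\int(y-q)_+\,d\overline F-\int(q-y)_+\,d\underline F\Big\}.$$

Define $\Gamma^-$ by exchanging the two measures inside the braces and taking the supremum.

**Proposition 4.3 (Closed forms).** *Consider the latent model with $\mathcal Z=\{0,1\}$. Let $P_{s,u}$ be the law of $Y$ given $O=(s,u)$ and $X=x$.*

*(a) In setting ② with $O=(T,Z)$, put*

$$b^-=\min_h\frac{\pi^h(z\mid x)}{\pi^g(z\mid x)},\qquad R_s=\big(P_{s,z}-(1-b^-)P_{s,1-z}\big)_+.$$

*A probability measure $F$ is a possible law of $Y(t,z)$ given $x$ if and only if*

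$$R_t\le F\le P_{t,z}/b^-\quad\text{and}\quad \mathrm{TV}(F,P_{t,z})\le1-|R_{1-t}|.\tag{4}$$

*The CAPO bounds $\Gamma^\pm(R_t,P_{t,z}/b^-)$ are therefore valid. They are sharp whenever $|R_{1-t}|\le|R_t|$.*

*(b) If $O=(T,G(A))$, let $b^\pm$ be the extremes over $h$ of $\pi^h(z\mid x)/P(G(A)=z\mid x)$. The sharp CAPO bounds are $\Gamma^\pm(P_{t,z}/b^+,P_{t,z}/b^-)$. This is formula (2) with the true exposure in place of $Z$.*

For thresholds, then, (2) is repaired by replacing the lower envelope $P_{t,z}/b^+$ with $R_t$.

• **From bounds to a point.** We now use the full record. Fix $(t,z)$ and define, for two candidates $h,h'$,

$$D_{hh'}=\mathbf 1\{T=t,\ h(A)=h'(A)=z\},$$

$$e_{hh'}(x)=P(D_{hh'}=1\mid x),\qquad m_{hh'}(x)=\mathbb E[Y\mid D_{hh'}=1,x].$$

We use three notions.

- The class has *pairwise overlap* if $e_{hh'}(x)>0$ for all $h,h'$.
- Candidates $h,h'$ are *linked* if one can pass from $h^{-1}(z)$ to $h'^{-1}(z)$ by zero or more changes of configuration, each preserving the value of $h$ or of $h'$.
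- A candidate $h$ is *compatible* if, in both treatment arms, the law of $Y$ given $(T,A,X=x)$ depends on $A$ only through $h(A)$.

Park (2026) uses compatibility of the true mapping to estimate it.

**Theorem 4.4 (Point identification).** *Consider the shared model with $O=(T,A)$.*

*(a) The identified set of $\theta_c(x)$ is the finite set*

$$\Big\{\sum_vc_v\,\mathbb E[Y\mid (T,h(A))=v,x]:\ h\in\mathcal G\text{ compatible}\Big\}.$$

*(b) The CAPO $\mu(t,z,x)$ is point identified for every outcome law in the model if and only if every two candidates are linked.*

*(c) Under pairwise overlap,*

$$\mu(t,z,x)=\min_{h\in\mathcal G}\ \max_{h'\in\mathcal G}\ m_{hh'}(x).\tag{5}$$

**Intuition:** The matrix $(m_{hh'})$ is symmetric, and its row $g^*$ is constant. That constant is the min–max value, so we can read it off without knowing which row is the true one.

**Theorem 4.5 (The canonical settings).** *In each case below, pairwise overlap holds at every $(t,z)$. In the shared model, (5) thus identifies all CAPOs and all direct, spillover and overall effects.*

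*① Weighted means with $\varepsilon<1/(2n)$. If the neighbors have equal treatment probabilities given $x$, then*

$$e_{hh'}(x)\ge n^{-3}\,P(T=t,Z=z\mid x).$$

*② Any class of binary mappings that are nondecreasing in each treatment. This includes thresholds with unknown cut-off, unknown nonnegative weights and unknown radius, all at once. Under (1),*

$$e_{hh'}(x)\ge P(T=t\mid x)\,\big(b^-\pi^g(z\mid x)\big)^2.$$

*③ Higher-order spillovers, with no restriction on $U$.*

*The constant $1/2$ in ① cannot be increased. For $n=4$ and every $\varepsilon>1/8$, point identification fails for some outcome law.*

Agreement among all candidates is a much stronger requirement. In ①, let $z=k/n$ and $l=\min\{k,n-k\}\ge 2$, and suppose $\varepsilon>1/(2nl)$. A configuration with $g=z$ has $k$ treated neighbors. Moving weight $\varepsilon$ from each of $l$ untreated neighbors to $l$ treated ones changes its exposure. So no configuration has exposure $z$ under all candidates.

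In ②, take $h_j(a)=a_j$ for $j\le d$ and fair coins. All candidates give exposure $1$ with probability $2^{-d}$, whereas any two do so with probability $1/4$.

**Remark 4.6 (Unrounded means).** Suppose $g^*(a)=w^*\cdot a$ with any $\varepsilon\le1/n$, and $\mu(t,\cdot,x)$ is $L$-Lipschitz on $[0,1]$. For a grid point $z$, replace the event $h_w(A)=z$ by $|w\cdot A-z|\le\varepsilon$. The overlap statements in ① still hold, and the right side of (5) is within $L\varepsilon$ of $\mu(t,z,x)$.

### 4.2 Orthogonal estimator

From now on we work in the shared model. The class $\mathcal G$ is a list of $J$ mappings, which may depend on covariates, and $g^*\in\mathcal G$. Write $S_i=(X_i,T_i,A_i,Y_i)$.

• **Pseudo-outcome.** For each unordered pair of candidates we use the augmented weighting score of Robins et al. (1994):

$$\phi_{hh'}(S)=\widehat m_{hh'}(X)+\frac{D_{hh'}}{\widehat e_{hh'}(X)}\big(Y-\widehat m_{hh'}(X)\big).$$

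• **Estimation algorithm.** Nodes with common neighbors have dependent data. We assume a known *dependency graph*, meaning that disjoint node sets with no edge between them have independent data. Let its degrees be less than $\Delta$, and let $N\ge2\Delta$. Like Emmenegger et al. (2022), we leave a buffer between training and evaluation nodes.

**Algorithm 1.**

1. Properly color the dependency graph with at most $\Delta$ colors. Split each color class into as few folds of size at most $\lfloor N/(2\Delta)\rfloor$ as possible.
2. For each fold, fit $(\widehat e_{hh'},\widehat m_{hh'})$ on the nodes that are neither in it nor adjacent to it. At least $N/2$ nodes remain.
3. Compute $\widehat M_{hh'}=N^{-1}\sum_i\phi_{hh'}(S_i)$, using for each node the fit made for its fold.
4. Return $\widehat\psi(t,z)=\min_h\max_{h'}\widehat M_{hh'}$.

For CAPOs, replace the averages in step 3 by regressions on $X$. By Lemma A.1, the error at each $x$ is at most the largest error among the $J$ regressions in row $g^*$.

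### 4.3 Theoretical properties of the estimator

**Assumption 4.7.** (i) The conditional law of $(T_i,A_i,Y_i)$ given $X_i$ is the same for all nodes. (ii) $|Y|\le B$ and $|\widehat m_{hh'}|\le B$. (iii) $e_{hh'}\ge\kappa>0$ and $\widehat e_{hh'}\ge e_{hh'}/\Lambda$ for some $\Lambda\ge1$.

A known design allows $\Lambda=1$. Truncating $\widehat e$ from below at $\kappa$ always allows $\Lambda=1/\kappa$. With a superscript $(i)$ marking the fit used for node $i$, define

$$r_e^2=\max_h\frac1N\sum_i\int\Big(\frac{e_{g^*h}}{\widehat e^{(i)}_{g^*h}}-1\Big)^2dP_{X_i},\qquad r_m^2=\max_h\frac1N\sum_i\int\big(\widehat m^{(i)}_{g^*h}-\mu(t,z,\cdot)\big)^2dP_{X_i}.$$

• **① Uniform accuracy and double robustness.**

**Theorem 4.8.** *Let Assumption 4.7 hold, let $\alpha\in(0,1)$, and suppose $N\kappa\ge20\Delta\log(2J/\alpha)$. With probability at least $1-\alpha$,*

$$|\widehat\psi-\psi|\le\max_h|\widehat M_{g^*h}-\psi|\le u_\alpha+r_er_m,\qquad u_\alpha=6B\Lambda\sqrt{\frac{5\Delta\log(2J/\alpha)}{N\kappa}}.$$

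No separation between candidates is needed. In an experiment with known design, $r_e=0$. Then $\widehat\psi\pm u_\alpha$ is a finite-sample confidence interval, however poor the outcome regressions are.

As an application, consider setting ① with $\varepsilon<1/(2n)$ on an $n$-regular graph. Take a Bernoulli experiment with i.i.d. potential outcomes and no covariates. Then we may take $\Delta=n^2+1$. The mapping $h_w$ is determined by the position of $w$ relative to $n2^n$ hyperplanes in $\mathbb R^n$, so $\log J=O(n^2)$. Theorems 4.5 and 4.8 give, for fixed $\alpha$, an error of order

$$B\sqrt{\frac{n^7}{N\,P(T=t,Z=z)}}.$$

The statistical cost of unknown weights is thus polynomial in the degree, although there are $2^n$ configurations.

• **② Optimality.**

**Theorem 4.9.** *Let $d>s\ge0$ be integers, $2\le J<2^{d-s}$, $\Delta=2d$ and $\kappa=2^{-s-3}$. Let $N\ge 2\Delta$ be a multiple of $\Delta$. There are a network, a known design and a class of $J$ candidates with these parameters for which the following holds. For every estimator $\check\psi$, some shared model with $|Y|\le B$ gives*

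$$P\left(|\check\psi-\psi|\ge\min\Big\{\frac B2,\ \frac B8\sqrt{\frac{\Delta\log(1+J)}{N\kappa}}\Big\}\right)\ge\frac14.$$

*All candidates in this class satisfy (1) with $b^-=b^+=1$.*

For known designs and fixed $\alpha$, Theorem 4.8 therefore has the correct worst-case dependence on $N$, $\Delta$, $J$ and $\kappa$.

• **③ Adaptation to a distinguishable mapping.** Suppose pairwise overlap holds at every $v=(t,z)$, and compute a matrix $\widehat M^v$ for each. Let $\widehat h$ minimize

$$\widehat C(h)=\max_{v,h'}|\widehat M^v_{hh'}-\widehat M^v_{hh}|,$$

and put $\widetilde\psi(v)=\widehat M^v_{\widehat h\widehat h}$. Define $C(h)$ in the same way from $M^v_{hh'}=N^{-1}\sum_i\mathbb E\,m^v_{hh'}(X_i)$.

**Proposition 4.10.** *We always have*

$$\max_v|\widetilde\psi(v)-\psi(v)|\le3\max_{v,h}|\widehat M^v_{g^*h}-\psi(v)|.$$

*If $C(h)\ge\gamma>0$ for all $h\ne g^*$ and every entry is estimated with error below $\gamma/4$, then $\widehat h=g^*$. In that case $\widetilde\psi$ equals the doubly robust estimator of an analyst who knows $g^*$.*

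## 5 Worked examples

**Design:** Take three neighbors, fair coins, no covariates, and setting ② with $c=1/2$ and $\varepsilon=1/4$. The candidates are $h_j=\mathbf 1\{N_T\ge j\}$ for $j=1,2,3$, with $g=h_2$. They give exposure $1$ with probabilities $7/8$, $1/2$ and $1/8$. Hence $b^-=1/4$ and $b^+=7/4$ for both exposure levels.

**Evaluation:** The table gives exact results for $\mu(t,1)$. The latent column follows from (4). In the shared model with $O=(T,Z)$, the candidates $h_1,h_2$ imply the mean of $P_{t,1}$. The candidate $h_3$ implies the mean of $4P_{t,1}-3P_{t,0}$, provided this measure is nonnegative.

| $Y(t,z)$ | $g^*$ | Truth | Formula (2) | Latent, $(T,Z)$ | Shared, $(T,Z)$ | Formula (5) |
|---|---|---|---|---|---|---|
| $z$ | $h_3$ | $1$ | $[\frac17,\frac47]$ | $[\frac14,1]$ | $\{\frac14,1\}$ | $1$ |
| $\mathrm{Ber}(\frac14+\frac z2)$ | $h_3$ | $\frac34$ | $[\frac3{14},\frac9{14}]$ | $[\frac3{16},\frac{15}{16}]$ | $\{\frac38,\frac34\}$ | $\frac34$ |
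| $\mathrm{Unif}[z,z+1]$ | $h_2$ | $\frac32$ | $[\frac{21}{16},\frac{27}{16}]$ | $\{\frac32\}$ | $\{\frac32\}$ | $\frac32$ |

**Results:** Formula (2) misses the truth in the first two rows. In the third row it has positive width although the same data determine the answer.

**Conclusion:** What can be learned under an uncertain exposure mapping depends on how the candidates' exposure groups intersect. In the shared model, pairwise intersections suffice for point identification and root-$N$ estimation.

## Supplement A: Proofs

In A.2–A.6 we condition on $X=x$ and omit it from the notation.

### A.1 Auxiliary theory

We use three published results.

- **Sion (1958).** Let $\mathcal D$ and $\mathcal Q$ be convex subsets of topological vector spaces, with $\mathcal D$ compact. If $\mathcal L$ is real-valued, and continuous and affine in each argument, then $\sup_{\mathcal D}\inf_{\mathcal Q}\mathcal L=\inf_{\mathcal Q}\sup_{\mathcal D}\mathcal L$.
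- **Harris (1960).** Under a product measure on $\{0,1\}^d$, events $E,E'$ that are both increasing or both decreasing satisfy $P(E\cap E')\ge P(E)P(E')$.
- **Stromquist & Woodall (1985).** Given $m\ge2$ nonatomic probability measures on a circle and $z\in[0,1]$, some union of at most $m-1$ arcs has measure $z$ under each.

**Lemma A.1.** *For a symmetric matrix $M$, an index $h_0$ and a number $\theta$,*

$$\Big|\min_h\max_{h'}M_{hh'}-\theta\Big|\le\max_h|M_{h_0h}-\theta|.$$

*Proof.* The min–max value is at most $\max_hM_{h_0h}$. It is at least $\min_hM_{hh_0}=\min_hM_{h_0h}$. ∎

The next lemma drives the weighted-mean case. The existence of *one* suitable configuration is the planar case of a theorem of Ambrus et al. (2016), and Step 2 is a standard vertex-rounding argument. To obtain a polynomial fraction of all configurations, we combine this with the Stromquist–Woodall theorem and the circle averaging of Katona (1972).

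**Lemma A.2.** *Let $w,w'$ be probability vectors whose entries are within $\varepsilon$ of $1/n$, and let $z=k/n$. Among the $a\in\{0,1\}^n$ with exactly $k$ ones, a fraction of at least $n^{-3}$ satisfy*

$$|w\cdot a-z|\le\varepsilon\quad\text{and}\quad|w'\cdot a-z|\le\varepsilon.$$

*Proof.* Call such an $a$ good. We may assume $\varepsilon>0$ and $0<k<n$. Put

$$u_j=(w_j-1/n,\ w_j'-1/n)/\varepsilon\in[-1,1]^2.$$

A configuration with $k$ ones is good exactly when $\|\sum_ja_ju_j\|_\infty\le1$.

**Step 1: A fractional solution on two arcs.** Divide a circle into $n$ equal cells, and assign the neighbors to cells by any bijection. Spread the masses $1/n$, $w_j$ and $w'_j$ uniformly over the cell of $j$. This defines three nonatomic probability measures. Some union $C$ of at most two arcs has measure $z$ under all three. Let $p_j$ be the fraction of the cell of $j$ covered by $C$. Then

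$$\sum_jp_j=k,\qquad\sum_jp_ju_j=0.\tag{6}$$

**Step 2: Rounding.** We first claim that any convex combination $\bar u$ of some of the $u_j$ is within sup-distance $1$ of one of them. After reflecting the axes, assume both coordinates of $\bar u$ are nonnegative. Both coordinates of $u_j-\bar u$ are then at most $1$. If $\|u_j-\bar u\|_\infty>1$, one coordinate is below $-1$, so the two coordinates have a negative sum. This cannot hold for every $j$ in the combination, because the vectors $u_j-\bar u$ average to zero. The claim follows.

Consider the polytope of vectors in $[0,1]^n$ that satisfy (6) and agree with $p$ wherever $p_j\in\{0,1\}$. Let $p'$ be a vertex, and let $I$ be its set of fractional coordinates. Since (6) has three equations, $|I|\le3$. The sum $\sum_Ip'_j$ is an integer, so there are three cases.

- If $I$ is empty, take $a=p'$.
- If $\sum_Ip'_j=1$, apply the claim to $\bar u=\sum_Ip'_ju_j$ to get $j_0\in I$. Round coordinate $j_0$ up and the rest of $I$ down. Then $\sum_ja_ju_j=u_{j_0}-\bar u$.
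- If $\sum_Ip'_j=2$, then $|I|=3$. Apply the claim to $\bar u=\sum_I(1-p'_j)u_j$. Round coordinate $j_0$ down and the rest of $I$ up. Then $\sum_ja_ju_j=\bar u-u_{j_0}$.

In each case $a$ has $k$ ones and is good. Moreover, $a_j=1$ implies $p_j>0$, and $a_j=0$ implies $p_j<1$. We can thus pick an interior point of each cell that lies in $C$ exactly when $a_j=1$. Hence the cells with $a_j=1$ form at most two cyclic runs.

**Step 3: Averaging.** A set of $k$ cells forming at most two runs is determined by two starting cells and the length of the first run. There are at most $n^3$ such sets. For every bijection, at least one of them gives a good configuration. Under a uniformly random bijection, each fixed set gives a uniformly random configuration with $k$ ones. The union bound yields $1\le n^3P(\text{good})$. ∎

### A.2 Proof of Proposition 4.1

Use the design of Section 5, with $g^*=h_3$ and $Y(t,z)=z$. Then $\mu(t,1)=1$. Given $Z=1$, the outcome is Bernoulli with mean $1/4$. From $b^-=1/4$ and $b^+=7/4$ we get $\alpha^+=7/8$ and $\alpha^-=1/8$. So $Q^+=1$, $Q^-=0$, and

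$$\mu_{\rm S}^+=1-\tfrac47\cdot\tfrac34=\tfrac47,\qquad\mu_{\rm S}^-=\tfrac47\cdot\tfrac14=\tfrac17.$$

These $b^\pm$ are the values that Schröder et al. (2026) prescribe for thresholds. The side condition $1/b^+\ge\pi^g$ in their supplement also holds. ∎

### A.3 Proof of Theorem 4.2

**Step 1: Models correspond to densities.** Let $P_Y$ be the law of $Y$. For a model reproducing the data, put $\nu_{hv}=P(G=h,\,Y(v)\in\cdot)$. Assumption 3.1 gives

$$P(O=o,\,Y\in\cdot)=\sum_{h,v}\Pi_h(o,v)\,\nu_{hv}.\tag{7}$$

The numbers $p_{hv}=\sum_o\Pi_h(o,v)$ are positive, and $\sum_vp_{hv}=1$. Summing (7) over $o$ shows that $\nu_{hv}\le P_Y/p_{hv}$. The densities $f_{hv}=d\nu_{hv}/dP_Y$ therefore exist and satisfy two conditions:

(i) $f(y)\in\mathcal F(y)$ for $P_Y$-almost every $y$;

(ii) $\rho_h=\int f_{hv}\,dP_Y$ does not depend on $v$.

Conversely, suppose $f$ satisfies (i) and (ii). Summing the constraints in (i) over $o$ gives $\sum_{h,v}p_{hv}f_{hv}=1$. Thus $f$ is bounded, and integration gives $\sum_h\rho_h=1$. Draw $G$ from $\rho$, and draw each $Y(v)$ with density $f_{Gv}/\rho_G$. Draw $(T,A)$ independently from the design. This model satisfies Assumption 3.1, and it reproduces the data by (7).

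In both directions, $\theta_c=\sum_{h,v}c_v\int yf_{hv}\,dP_Y$.

**Step 2: Compactness.** Let $\mathcal D$ be the set of $f$ satisfying (i). It is nonempty, convex and bounded in $L^\infty(P_Y)$. It is weak-* closed, since its constraints can be tested by integration over Borel sets. Hence it is weak-* compact. Condition (ii) and $\theta_c$ are given by weak-* continuous linear functionals, because $Y$ is integrable. The identified set is therefore a compact interval.

**Step 3: Duality.** Put

$$\mathcal L(f,q)=\int\sum_{h,v}(c_vy-q_{hv})f_{hv}(y)\,dP_Y(y).$$

Its infimum over $q\in\mathcal Q$ equals $\theta_c$ if (ii) holds, and $-\infty$ otherwise. By Sion's theorem, the upper endpoint is $\inf_q\max_{f\in\mathcal D}\mathcal L(f,q)$.

For fixed $q$ and $y$, the maximum over $\mathcal F(y)$ is attained at a basic feasible solution. There are finitely many bases, and each basic solution is a fixed linear function of $r(y)$. Choosing the first optimal feasible basis gives a measurable maximizer. The maximum thus passes inside the integral, which proves (3).

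Replacing $c$ by $-c$ gives the lower endpoint. Finally, a shared model is a latent model for some one-element class. ∎

### A.4 Proof of Proposition 4.3

**Step 1: Means between two envelopes.** Since $y=q+(y-q)_+-(q-y)_+$, every probability measure $F$ with $\underline F\le F\le\overline F$ has mean at most $\Gamma^+$.

If $|\underline F|<1<|\overline F|$, add to $\underline F$ the uppermost part of $\overline F-\underline F$ of mass $1-|\underline F|$, splitting an atom if necessary. Equality then holds with $q$ at the cut point. If $|\underline F|=1$, take $F=\underline F$ and let $q\to\infty$. If $|\overline F|=1$, take $F=\overline F$ and let $q\to-\infty$. So $\Gamma^+$ is the largest mean and, by reflection, $\Gamma^-$ is the smallest.

**Step 2: Necessity in (a).** Write $b=b^-$. For each candidate, one of $h^{-1}(z)$ and $g^{-1}(z)$ contains the other. Therefore

$$\lambda_h=P(h(A)\ne z\mid Z=z)\le1-b.$$

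If $\lambda_h>0$, then $h(A)=1-z$ whenever $Z=1-z$. Define $\sigma_s(C)=\mathbb E[\lambda_G\mathbf 1\{Y(s,1-z)\in C\}]$. Then $\sigma_s\le(1-b)P_{s,1-z}$, and

$$P_{s,z}(C)=\mathbb E[(1-\lambda_G)\mathbf 1\{Y(s,z)\in C\}]+\sigma_s(C).$$

It follows that $\sigma_s\le\min\{P_{s,z},(1-b)P_{s,1-z}\}=P_{s,z}-R_s$.

For $s=t$, the display gives $bF\le P_{t,z}-\sigma_t\le F$. Hence $R_t\le F\le P_{t,z}/b$, and

$$\mathrm{TV}(F,P_{t,z})\le|\sigma_t|=\mathbb E\lambda_G=|\sigma_{1-t}|\le1-|R_{1-t}|.$$

**Step 3: Sufficiency in (a).** If $b=1$, then $F=P_{t,z}$ and we take $G=g$. Otherwise, put

$$\nu_t=\frac{(F-P_{t,z})_+}{1-b},\qquad\nu_t'=\frac{(P_{t,z}-F)_+}{1-b}.$$

These measures have the same mass $\rho$. We check that, for $s=t$,

$$\nu_s'\le P_{s,1-z},\qquad b\nu_s+(1-b)\nu_s'\le P_{s,z}.\tag{8}$$

The first inequality follows from $F\ge R_t$, and it implies $\rho\le1$. For the second, $\nu_t$ and $\nu'_t$ are mutually singular, and $bF\le P_{t,z}$ gives $b\nu_t\le P_{t,z}$.

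For $s=1-t$, scale $(P_{s,z}-R_s)/(1-b)$ down to a measure $\nu_s'$ of mass $\rho$. The last condition in (4) makes this possible. Let $\nu_s$ be the multiple of $P_{s,z}-(1-b)\nu_s'$ with mass $\rho$. Then (8) holds again, since $b\rho\le1-(1-b)\rho$.

Let $h_-$ attain $b$, and let $G=h_-$ with probability $\rho$ and $G=g$ otherwise. In each arm $s$, give $Y(s,z)$ and $Y(s,1-z)$ the following sub-probability laws:

- on $\{G=h_-\}$, the measures $\nu_s$ and $\nu_s'$;
- on $\{G=g\}$, the measures $P_{s,z}-b\nu_s-(1-b)\nu_s'$ and $P_{s,1-z}-\nu_s'$.

By (8) these are nonnegative, and they have the required masses. By (7) they reproduce the data. The law of $Y(t,z)$ is $P_{t,z}+(1-b)(\nu_t-\nu_t')=F$.

Finally, $F\ge R_t$ implies $\mathrm{TV}(F,P_{t,z})\le1-|R_t|$. The last condition in (4) is thus redundant when $|R_{1-t}|\le|R_t|$. Step 1 completes (a).

**Step 4: Part (b).** Put $b_h=\pi^h(z)/P(G(A)=z)$. Then $P_{t,z}(C)=\mathbb E[b_G\mathbf 1\{Y(t,z)\in C\}]$, so

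$$P_{t,z}/b^+\le F\le P_{t,z}/b^-.$$

If $b^-=b^+$, both equal $1$ and we are done. Otherwise, take any probability measure $F$ in this range and put

$$\nu_-=\frac{b^+F-P_{t,z}}{b^+-b^-},\qquad\nu_+=\frac{P_{t,z}-b^-F}{b^+-b^-}.$$

Then $\nu_-+\nu_+=F$ and $b^-\nu_-+b^+\nu_+=P_{t,z}$. Let $h_\pm$ attain $b^\pm$, and set $P(G=h_\pm,\,Y(t,z)\in\cdot)=\nu_\pm$. This reproduces the law of the binary exposure, because $b^-|\nu_-|+b^+|\nu_+|=1$. Draw the other potential outcomes from their observed laws, independently of $G$. This model attains $F$.

Now apply Step 1. For $b^-<1<b^+$, the cut point has upper-tail mass $(1-1/b^+)/(1/b^--1/b^+)=1-\alpha^+$ under $P_{t,z}$. This gives the upper bound in (2), and the lower bound follows by reflection. ∎

### A.5 Proof of Theorem 4.4

**(a)** Every $(t,a)$ has positive probability, and the law of $Y$ given $(t,a)$ is that of $Y(t,g^*(a))$. So the mapping of any model that reproduces the data is compatible, and $\mu(v)=\mathbb E[Y\mid(T,g^*(A))=v]$ in that model.

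Conversely, let $h$ be compatible. Draw each $Y(v)$ from the law of $Y$ given $(T,h(A))=v$, independently of $(T,A)$. With $g^*=h$, this reproduces the data.

**(b)** If $h,h'$ are compatible, then $\mathbb E[Y\mid t,a]$ is unchanged by any step that preserves $h$ or $h'$. If they are also linked, they imply the same CAPO.

Conversely, suppose $h,h'$ are not linked. Let $C$ be the set of configurations reachable from $h^{-1}(z)$. It is a union of level sets of $h$, and also a union of level sets of $h'$. It contains $h^{-1}(z)$ and is disjoint from $h'^{-1}(z)$. For $Y=\mathbf 1\{A\in C\}$, both candidates are compatible, and they imply the CAPOs $1$ and $0$.

**(c)** On $\{D_{g^*h}=1\}$ we have $Y=Y(t,z)$. This event is determined by $(T,A)$, so $m_{g^*h}=\mu(t,z)$ for every $h$. Apply Lemma A.1. ∎

### A.6 Proof of Theorem 4.5 and Remark 4.6

**① Weighted means.** If $\varepsilon<1/(2n)$, every good configuration in Lemma A.2 has $h_w(a)=h_{w'}(a)=z$. This gives pairwise overlap. With equal treatment probabilities, $A$ is uniform given $N_T=k$. The quantitative bound follows because $T$ is independent of $A$.

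**② Monotone binary mappings.** The events $\{h=z\}$ and $\{h'=z\}$ are both increasing or both decreasing. Harris's inequality gives $e_{hh'}\ge P(T=t)\,\pi^h(z)\,\pi^{h'}(z)>0$. Now use (1).

**③ Higher-order spillovers.** Thresholded shares are covered by ②. For rounded shares, let $z=k/n$ and $\ell(m)=\lfloor zm+1/2\rfloor$. Then $\ell(0)=0$, and the increments of $\ell$ are $0$ or $1$.

Given $U$ and $U'$, treat $k$ neighbors and $\ell(|U\cap U'|)$ nodes of $U\cap U'$. Treat further nodes of $U\setminus U'$ until $U$ has $\ell(|U|)$ treated nodes, and do the same for $U'$. The bound on the increments makes this possible.

The share for $U$ equals $z$ if $U$ is empty. Otherwise it is within $1/(2(n+|U|))<1/(2n)$ of $z$. The same holds for $U'$, so both shares round to $z$.

**The constant $1/2$.** Let $n=4$ and $\varepsilon>1/8$. Choose $\eta\in(1/2,3/4)$ with $\eta\le4\varepsilon$, and put

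$$4w=(1-\eta,1-\eta,1+\eta,1+\eta),\qquad 4w'=(1+\eta,1+\eta,1-\eta,1-\eta).$$

Write $i=a_1+a_2$ and $j=a_3+a_4$, so that $4w\cdot a=i+j+\eta(j-i)$. This rounds to $2j$ if $|j-i|\le1$, to $1$ if $(i,j)=(2,0)$, and to $3$ if $(i,j)=(0,2)$. For $w'$, exchange $i$ and $j$. Both mappings are onto, and

$$h_w^{-1}(1/4)=\{(1,1,0,0)\}=h_{w'}^{-1}(3/4).$$

They are therefore not linked at $z=1/4$, and Theorem 4.4(b) applies.

**Remark 4.6.** Only finitely many distinct events $\{|w\cdot A-z|\le\varepsilon\}$ occur, and Lemma A.2 gives their overlap. Each entry in row $w^*$ is an average of values $\mu(t,u)$ with $|u-z|\le\varepsilon$. Apply Lemma A.1. ∎

### A.7 Proof of Theorem 4.8

The first inequality is Lemma A.1. For the second, fix $h$ and drop the subscript $g^*h$.

**Step 1: Folds.** Since $\lfloor N/(2\Delta)\rfloor\ge N/(4\Delta)$, the number of folds is $K\le\Delta+4\Delta=5\Delta$. A fold $I_k$ has no internal edges and no edges to its training set. Its observations are therefore mutually independent, and jointly independent of its fitted nuisances $\widehat\eta_k$.

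**Step 2: Bias.** For $i\in I_k$, the identity $m_{g^*h}=\mu$ gives

$$\mathbb E[\phi(S_i)\mid X_i,\widehat\eta_k]-\mu(t,z,X_i)=\big\{(1-e/\widehat e)(\widehat m-\mu)\big\}(X_i).$$

Integrate over $X_i$, average over all nodes, and apply Cauchy–Schwarz. The average of the $\mathbb E[\phi(S_i)\mid\widehat\eta_k]$ is then within $r_er_m$ of $\psi$.

**Step 3: Moments.** Put $\xi_i=\phi(S_i)-\mathbb E[\phi(S_i)\mid\widehat\eta_k]$. We have $|\phi|\le B+2B\Lambda D/e$ and $\mathbb E[D/e^2]\le1/\kappa$. Hence

$$|\xi_i|\le c_0:=6B\Lambda/\kappa,\qquad\mathbb E[\xi_i^2\mid\widehat\eta_k]\le\sigma^2:=9B^2\Lambda^2/\kappa.$$

Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E[\exp(s\xi_i)\mid\widehat\eta_k]\le\exp(s^2\sigma^2)$ whenever $|s|c_0\le1$.

**Step 4: Concentration.** We combine the folds by Hölder's inequality, as in Janson (2004). For $K|\lambda|c_0\le1$,

$$\mathbb E\exp\Big(\lambda\sum_i\xi_i\Big)\le\prod_{k=1}^K\Big[\mathbb E\exp\Big(K\lambda\sum_{i\in I_k}\xi_i\Big)\Big]^{1/K}\le\exp(K\lambda^2\sigma^2N).$$

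In the last step, each factor is bounded by conditioning on its own $\widehat\eta_k$.

Take $u=2\sigma\sqrt{K\log(2J/\alpha)/N}\le u_\alpha$ and $\lambda=\pm u/(2K\sigma^2)$. The sample-size condition gives $K|\lambda|c_0=u/(3B\Lambda)\le1$. By Markov's inequality,

$$P\Big(\Big|\frac1N\sum_i\xi_i\Big|>u\Big)\le2\exp\Big(-\frac{Nu^2}{4K\sigma^2}\Big)=\frac\alpha J.$$

A union bound over $h$ and Step 2 complete the proof. ∎

### A.8 Proof of Theorem 4.9

We use the standard $\chi^2$ comparison of a null with a mixture of alternatives.

**Step 1: Construction.** Take $N/(2d)$ disjoint copies of the complete bipartite graph $K_{d,d}$, with fair-coin treatments and no covariates. All nodes on a side $b$ of a component see the same configuration $A_b$. The $N/d$ vectors $A_b$ are independent and uniform, and together they list all treatments.

Choose distinct nonempty sets $L_1,\dots,L_J\subseteq\{s+1,\dots,d\}$, and define

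$$h_j(a)=a_1\cdots a_s\prod_{l\in L_j}(2a_l-1).$$

All $h_j(A)$ have the same law, so (1) holds with $g=h_1$ and $b^\pm=1$. Also, $\mathbb E[h_j(A)h_l(A)]=2^{-s}\mathbf 1\{j=l\}$. At the target $z=1$, the overlap is $\kappa$ for $j\ne l$ and $2\kappa$ for $j=l$.

Give each side an independent uniform variable $V_b$. For $\delta\in[0,1]$ and every node on that side, set $Y(t,z)=B$ if $V_b\le(1+\delta z)/2$, and $Y(t,z)=-B$ otherwise. The components are independent, so $\Delta=2d$ is admissible.

Let $P_j$ be the law with $g^*=h_j$, under which $\psi=B\delta$. Let $P_0$ be the law with $\delta=0$, under which $\psi=0$.

**Step 2: Testing bound.** The likelihood ratio of $P_j$ to $P_0$ is $\prod_b(1+\delta h_j(A_b)Y_b/B)$. For $\bar P=J^{-1}\sum_jP_j$, orthogonality of the $h_j$ gives

$$\chi^2(\bar P,P_0)=\frac{(1+2^{-s}\delta^2)^{N/d}-1}{J}\le\frac{\exp(16\kappa\delta^2N/\Delta)-1}{J}.$$

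Choose $\delta^2=\min\{1,\Delta\log(1+J)/(16N\kappa)\}$. Then $\chi^2\le1$, so $\mathrm{TV}(\bar P,P_0)\le1/2$. Consequently,

$$P_0(\check\psi\ge B\delta/2)+\bar P(\check\psi<B\delta/2)\ge1/2.$$

Under one of $P_0,\dots,P_J$, the error is thus at least $B\delta/2$ with probability at least $1/4$. ∎

### A.9 Proof of Proposition 4.10

Let $\xi=\max_{v,h}|\widehat M^v_{g^*h}-\psi(v)|$. Then $\widehat C(\widehat h)\le\widehat C(g^*)\le2\xi$. By symmetry,

$$|\widetilde\psi(v)-\psi(v)|\le|\widehat M^v_{\widehat h\widehat h}-\widehat M^v_{\widehat hg^*}|+|\widehat M^v_{g^*\widehat h}-\psi(v)|\le3\xi.$$

For the second claim, note that $C(g^*)=0$. Entrywise errors below $\gamma/4$ then give $\widehat C(g^*)<\gamma/2<\widehat C(h)$ for all $h\ne g^*$. ∎

## Supplement B: Practical considerations

**Choice of model.** Formula (5) requires nodes with the same covariates to share a mapping. Weights that depend on recorded distances or tie strengths qualify. Weights that depend on unrecorded traits call for the latent model. Theorem 4.2 gives its sharp bounds, but we do not develop estimators for them.

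**Limitations.** As in Schröder et al. (2026), sharpness refers to the law of one node's data. Algorithm 1 evaluates order $J^2$ entries, which is cheap for cut-offs and radii but exponential for unrestricted weights. For rounded higher-order shares we prove positive overlap without a polynomial lower bound. Theorem 4.9 concerns the worst class of a given size, so particular classes may allow better rates.
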